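# Two lower bounds for approximating the k-MST problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that no polynomial time algorithm approximates the minimum tree spanning any $k$ vertices ($k$-MST) within a factor $41/40$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. The same holds for the Steiner tree problem. The previous bound for both problems was $96/95$, under the weaker assumption $\mathbf{P}\neq\mathbf{NP}$. We also give an unconditional limit on the guessing technique of Arora and Karakostas [1]. Every relaxation formed by adding the cardinality equation to a relaxation of the set of all rooted trees has integrality gap above $1.049$. This remains true when a small constant fraction of an optimum tree is guessed and distant vertices are discarded.

## 1 Introduction

An instance of the $k$-MST problem is an undirected graph with non-negative edge costs, together with an integer $k$. A $k$-tree is a subtree with exactly $k$ vertices, and the goal is to find the cheapest one. Its cost is denoted by $OPT$. In the rooted version the tree must contain a given vertex $r$. Garg [9] obtained an approximation factor of 3, Arora and Karakostas [1] reduced it to $2+\epsilon$, and Garg [10] removed the $\epsilon$. Gholami et al. [11] recently went below 2, with a factor of $1.94281$.

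The known hardness of $k$-MST comes from the Steiner tree problem, which reduces to it [14]. Bern and Plassmann [2] proved that Steiner tree is APX-hard. Chlebík and Chlebíková [6] proved that approximating it within $96/95$ is **NP**-hard, and this is still the bound quoted for $k$-MST in [11].

We raise this bound to $41/40$ for both problems, using a randomized reduction (Theorem 3.1). We also give an example that limits the method of [1] (Theorem 4.1).

To explain the first result, we recall the difficulty in such reductions. Every occurrence of a variable adds to the cost of the tree, while setting a variable inconsistently costs only about one extra edge. Reductions going back to Papadimitriou and Yannakakis [13], including that of [6], handle this by tying the occurrences of each variable together with an expander-like gadget. The cost of these gadgets dilutes the gap.

We join the occurrences of a variable only by cheap paths, one for each value, which visit the occurrences in random order. A tree can then afford to be inconsistent, and we do not try to prevent it. Instead we count the ways of being inconsistent at a given cost, and show that with high probability none of them repairs enough constraints. The counting follows the first moment proof of Bollobás [3] that random regular graphs expand. Trevisan [15] used randomness and a union bound in a related way, to limit the occurrences of variables.

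Our second result concerns the closing question of [1]. The LP for $k$-MST consists of constraints valid for all rooted trees and one equation that fixes the number of vertices. Its integrality gap is unbounded. Arora and Karakostas bring the gap down to $2+\epsilon$ by guessing a few vertices and edges of the optimum, forcing them into the solution, and discarding the vertices far from them. They ask whether a stronger description of trees, such as the bidirected one, could yield a PTAS in the same way.

APX-hardness excludes a PTAS if $\mathbf{P}\ne\mathbf{NP}$, and the bidirected relaxation has gap at least $6/5$ already for Steiner tree [16]. Neither fact tells us whether guessing always removes the loss caused by the cardinality equation. We show that it does not: a gap above $1.049$ remains even with the exact convex hull of rooted trees. Related losses in Lagrangian methods were exhibited by Mestre [12] for partial cover, and by Byrka, Lewandowski and Spoerhase [4] for node-weighted $k$-MST. Our example has only edge costs. It too is built from paths in random order.

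## 2 The constraint problem

Let $\mathbb F=\{0,1,\alpha,\alpha^2\}$ be the field with four elements, and let
$$\mathcal C=\{(a,\ b,\ a+b,\ a+\alpha b,\ a+\alpha^2 b): a,b\in\mathbb F\}.$$
This is a subgroup of index 64 in $\mathbb F^5$. Any two coordinates of a random element of $\mathcal C$ are independent and uniform. A *constraint* consists of five distinct variables over $\mathbb F$ and a coset of $\mathcal C$. The 16 members of the coset are the *allowed tuples* of the constraint.

THEOREM 2.1 (Chan [5]). *For every $\epsilon>0$ it is **NP**-hard to distinguish the following two cases for a list of constraints.*

- *YES: some assignment satisfies at least a $1-\epsilon$ fraction of the constraints.*
- *NO: every assignment satisfies at most a $1/64+\epsilon$ fraction.*

This is Theorem 1.1 of [5], which holds for every balanced pairwise independent subgroup, applied to $\mathcal C$. Its instances are 5-partite, so the variables of a constraint are distinct. Weights on constraints can be replaced by repetitions, with an arbitrarily small change in $\epsilon$.

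Fix $\epsilon=10^{-5}$. Let the list have $M$ constraints on $n$ variables, each of which occurs. By repeating the whole list polynomially many times we ensure that
$$n\le\epsilon M\qquad\text{and}\qquad \big(1400\,(M+1)^4\big)^n\cdot 0.995^M\le \tfrac1{10}. \tag{2.1}$$

A *slot* is an occurrence of a variable in a constraint. If variable $x$ has $d_x$ slots, then $d_x\le M$ and $\sum_x d_x=5M$. We order the slots of each variable uniformly at random, independently for different variables. This is the only randomness in the reduction.

A *labeling* gives every slot a value in $\mathbb F$. Slots of the same variable may get different values. Reading the labels of the slots of $x$ in order gives a string $s^x\in\mathbb F^{d_x}$. We write $V$ for the number of constraints whose five labels do not form an allowed tuple.

DEFINITION 1. *A* parsing *of a string $s\in\mathbb F^d$ divides its positions into consecutive intervals $I_0,J_1,I_1,\dots,J_q,I_q$. Each* block *$I_j$ is nonempty, and $s$ is constant on it. The* gaps *$J_j$ may be empty. The* price *of the parsing is*
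$$0.7\,q+0.3\sum_j|J_j|,$$
*and $\phi(s)$ is the least price of a parsing of $s$.*

In Section 3, $\phi(s^x)$ will be a lower bound on what a tree pays for treating $x$ inconsistently. We first show that few strings are cheap.

LEMMA 2.1. *For every $d\ge1$,*
$$\sum_{s\in\mathbb F^d}e^{-6\phi(s)}\le 1400\cdot 1.1^d .$$

Proof. Consider a cheapest parsing of $s$. If $J_j$ is empty, then $I_{j-1}$ and $I_j$ carry different letters, or else we could merge them. If $J_j$ is nonempty, then its first letter differs from the letter of $I_{j-1}$, and its last letter differs from the letter of $I_j$. Otherwise we could move a position from the gap into a block.

Hence, given the letter of $I_{j-1}$, the letters of $J_j$ and $I_j$ can be chosen in 3 ways if $J_j$ is empty, and in $3\cdot4^{\ell-1}\cdot3$ ways if $|J_j|=\ell\ge1$.

Give every position an additional weight $z=10/11$. Summing over the length of a block then contributes $z/(1-z)=10$. Let $y=e^{-1.8}$, so that $yz<5/33$. A gap together with the block after it has total weight at most
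$$e^{-4.2}\Big(3+\frac{9yz}{1-4yz}\Big)\cdot10<0.015\cdot\frac{84}{13}\cdot 10<0.97 .$$
The first block has total weight $4\cdot10$. Therefore
$$z^d\sum_{s\in\mathbb F^d}e^{-6\phi(s)}\le 40\sum_{q\ge0}0.97^q<1400. \qquad\blacksquare$$

LEMMA 2.2. *In the NO case, with probability at least $9/10$, every labeling satisfies*
$$V+\sum_x\phi(s^x)>0.588\,M .$$

Proof. Fix one string $s^x$ for each variable, before the orders are drawn. The random orders turn these strings into a labeling, in which the slots of $x$ receive a uniformly random rearrangement of $s^x$. We bound $\mathbb E[e^{-6V}]$ by comparison with a second experiment. In it all slots are labeled independently, and each slot of $x$ gets the letter at a uniformly random position of $s^x$.

The vector of letter counts on the slots of $x$ has at most $(M+1)^4$ possible values. In the second experiment its most likely value is the count vector of $s^x$; this is the basic fact of the method of types [7, Section 11.1]. So with probability at least $(M+1)^{-4n}$ the counts are right for all variables. Conditioned on that event, the two experiments have the same distribution.

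Let $p_C$ be the probability that constraint $C$ receives an allowed tuple in the second experiment. The variables of $C$ are distinct. Thus $p_C$ is also the probability that $C$ is satisfied by an ordinary assignment that sets each $x$ independently to a random letter of $s^x$. In the NO case, the average of the $p_C$ is therefore at most $1/64+\epsilon$.

Different constraints have disjoint slots, so they are independent in the second experiment. By the inequality of arithmetic and geometric means, the first experiment satisfies
$$\mathbb E[e^{-6V}]\le (M+1)^{4n}\prod_C\big(p_C+e^{-6}\big)\le (M+1)^{4n}\cdot0.01812^M .$$

Now apply Markov's inequality and sum over all choices of the strings. By Lemma 2.1, the probability that some labeling violates the claim is at most
$$\sum_{(s^x)}e^{6\cdot0.588M}\,e^{-6\sum_x\phi(s^x)}\;\mathbb E[e^{-6V}]
\ \le\ \big(1400(M+1)^4\big)^n\,\big(e^{3.528}\cdot1.1^5\cdot0.01812\big)^M .$$
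We have $e^{3.528}<34.06$ and $1.1^5=1.61051$, so the last base is below $0.995$. The lemma follows from (2.1). $\blacksquare$

## 3 The reduction

We first build a Steiner tree instance, that is, a graph with a set of terminals to be connected at minimum cost. We convert it into a $k$-MST instance at the end.

### 3.1 The graph

**Terminals.** There is a terminal $r$, which we call the root. Each slot $o$ has four terminals $(o,b)$, one for each $b\in\mathbb F$. Each constraint has one further terminal, its *anchor*. So there are $21M$ terminals besides $r$.

**Hubs.** Let $C$ be a constraint with slots $o_1,\dots,o_5$. For each allowed tuple $(c_1,\dots,c_5)$ of $C$ there is a non-terminal vertex, called a *hub*. It is joined to $r$, to the anchor of $C$, and to the five terminals $(o_i,c_i)$.

**Lanes.** For each variable $x$ and each $b\in\mathbb F$ there is a path of non-terminal vertices, called *lane $b$ of $x$*. It has one vertex for each slot of $x$, in the random order of Section 2. Its first vertex is joined to $r$. Its vertex for slot $o$ is joined to the three terminals $(o,b')$ with $b'\ne b$.

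**Costs.** An edge between consecutive vertices of a lane costs $0.3$. Every other edge costs 1.

Thus one lane and one hub together reach all four terminals of a slot exactly when they agree on its value.

#### 3.1.1 The upper & lower bounds

LEMMA 3.1. *In the YES case there is a Steiner tree of cost at most $(23.5+5\epsilon)M$, for every choice of the orders.*

Proof. Take an assignment that violates at most $\epsilon M$ constraints. For each variable $x$, buy the lane of its value and all edges incident to that lane. This costs at most $1+3.3\,d_x$, for a total of at most $n+16.5M$.

Each constraint is left with its anchor and one terminal per slot. If the constraint is satisfied, one hub connects these to $r$ at cost 7. Otherwise five hubs suffice, since every coordinate of a coset of $\mathcal C$ takes all four values, and the cost is at most 11. The total is at most $23.5M+4\epsilon M+n$. $\blacksquare$

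LEMMA 3.2. *For every Steiner tree $T$ there is a labeling such that*
$$c(T)\ \ge\ 23.5\,M+V+\sum_x\phi(s^x)-n .$$

Proof. Let $h_C$ be the number of hubs of constraint $C$ in $T$. The anchor forces $h_C\ge1$. For a slot $o$, let $P_o\subseteq\mathbb F$ be the set of lanes whose vertex for $o$ lies in $T$. A *run* of lane $b$ is a maximal interval of slots $o$ with $b\in P_o$. Let $R$ be the total number of runs.

Root $T$ at $r$, and charge every other vertex for the edge to its parent. A terminal or a hub pays 1, and a lane vertex pays at least $0.3$. In every run, a vertex of least depth in $T$ has its parent outside the lane, so it pays 1. Hence
$$c(T)\ge 21M+\sum_C h_C+0.3\sum_o|P_o|+0.7R. \tag{3.1}$$

*Filling the empty slots.* Call a slot *empty* if $P_o=\emptyset$. Its four terminals then have four different hubs as parents, so its constraint has $h_C\ge4$. A constraint has only five slots. Thus every constraint satisfies
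$$h_C-0.3\cdot(\text{number of empty slots of }C)\ \ge\ \min(h_C,2).$$

For each maximal interval of empty slots, extend one run from an adjacent slot across the interval. If all slots of a variable are empty, give them all lane 0. This defines nonempty sets $P'_o$, with $R'\le R+n$ runs.

Call a slot *loose* if $|P'_o|\ge2$. Let $L$ be the number of loose slots, and let $H$ be the number of constraints with $h_C\ge2$. From (3.1) we get
$$\begin{aligned}
c(T)&\ge 21M+\sum_C\min(h_C,2)+0.3\sum_o|P'_o|+0.7(R'-n)\\
&\ge 23.5M+H+0.3L+0.7R'-n .
\end{aligned} \tag{3.2}$$

*The labeling.* If $P'_o=\{b\}$, give $o$ the label $b$. If $o$ is loose and its constraint has exactly one hub in $T$, give $o$ the value of that hub at $o$. Label the remaining slots arbitrarily.

Suppose that $h_C=1$. Then $C$ has no empty slot. If a slot $o$ of $C$ has $P_o=\{b\}$, then no lane vertex of $T$ is adjacent to $(o,b)$, so the hub must have value $b$ at $o$. Hence all five labels of $C$ agree with the hub, and they form an allowed tuple. This proves that $V\le H$.

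*The parsings.* Parse $s^x$ as follows. The blocks are the maximal intervals on which $P'_o$ is one and the same singleton. In addition, the first and the last slot each form a block if they are loose. All slots in the gaps are then loose.

We assign a run to every block except the last one. If the block is a loose first slot, take a run that starts in that slot. Otherwise the block has $P'_o=\{b\}$ for some $b$. The next slot contains a lane other than $b$, so a run starts there, and we take that run. The assigned runs start in different slots and are therefore distinct.

So all the parsings together have at most $R'$ gaps, of total length at most $L$. This gives $\sum_x\phi(s^x)\le0.7R'+0.3L$, and the lemma follows from (3.2). $\blacksquare$

### 3.2 Hardness

The two bounds give our first result.

THEOREM 3.1. *Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, neither the Steiner tree problem nor the $k$-MST problem, rooted or unrooted, has a polynomial time approximation algorithm with factor $41/40$.*

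Proof. In the YES case, Lemma 3.1 shows that a $41/40$-approximation for Steiner tree returns a tree of cost at most
$$\tfrac{41}{40}(23.5+5\epsilon)M<24.0876\,M .$$
In the NO case, Lemmas 2.2 and 3.2 show that with probability at least $9/10$ every Steiner tree costs more than
$$(24.088-\epsilon)M>24.0879\,M .$$
The algorithm would therefore distinguish the two cases of Theorem 2.1 in randomized polynomial time.

For $k$-MST we use the standard reduction (cf. [14]). Let the graph have $N$ vertices, $t$ of which are terminals. Attach $N$ new leaves to each terminal by edges of cost 0, and set $k=(N+1)t$. A tree that misses a terminal has at most $(N+1)(t-1)+N<k$ vertices, so every $k$-tree contains all terminals, including $r$. Conversely, a Steiner tree together with all new leaves has at least $k$ vertices, and it can be trimmed to exactly $k$. The two instances are thus equivalent. $\blacksquare$

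## 4 Relaxations with guessing

We now turn to the method of [1]. Let $O$ be an optimum rooted $k$-tree. A *guess* consists of sets $W\subseteq V(O)$ and $F\subseteq E(O)$ and a radius. Let $Z$ consist of $r$, the vertices of $W$ and the endpoints of $F$. Every vertex of $O$ must lie within the radius from $Z$, and all vertices beyond the radius are discarded.

DEFINITION 2. *The* Lagrangian bound *of a guess is the least expected cost of a random tree in the remaining graph that always contains $r$, $W$ and $F$, and has $k$ vertices in expectation.*

Consider any convex set, in edge variables $x_e$ and vertex variables $x_v$, that contains the incidence vectors of all rooted trees. Add the equation $\sum_v x_v=k$, set the guessed variables to 1, and set the discarded ones to 0. The minimum cost over the resulting set is at most the Lagrangian bound. This covers the cut relaxation of [1], its bidirected version, and the exact convex hull of rooted trees.

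Our example uses two orders on $[n]=\{1,\dots,n\}$. A *run* of a set in an order is a maximal interval contained in the set. For $A,B\subseteq[n]$ with $A\cup B=[n]$, let
$$p=|A|/n,\qquad q=|B|/n,\qquad w=|A\cap B|/n=p+q-1 .$$
Let $un$ be the number of runs of $A$ in the first order plus the number of runs of $B$ in the second.

LEMMA 4.1. *For every $\delta>0$ and all large $n$, there are two orders on $[n]$ such that all $A,B$ with $A\cup B=[n]$ satisfy*
$$w+3u\ \ge\ 0.52\,\min(p,q,\tfrac12)-\delta .$$

Proof. Choose the two orders independently and uniformly. There are $O(n^4)$ choices for the two sizes and the two run counts. Fix a choice that violates the inequality. By symmetry assume $p\le q$, and note that $p\ge\delta$.

Let $\bar p=\min(p,\frac12)$ and $v=\bar p(1-\bar p)$. Since $p+q\ge1$, both $p(1-p)$ and $q(1-q)$ are at most $v$. The number of sets of positions with $m$ elements and $j$ runs is
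$$\binom{m-1}{j-1}\binom{n-m+1}{j}\le\Big(\frac{e^2m(n-m+1)}{j^2}\Big)^j .$$
By concavity of $t\mapsto t\ln(e^2v/t^2)$, the two sets of positions can be chosen in at most $\exp\big(nu\ln(4e^2v/u^2)+O_\delta(1)\big)$ ways. Each choice covers $[n]$ with probability $(pn)!\,(qn)!/((wn)!\,n!)$. So the expected number of violating pairs with these parameters is at most $\exp(n\Psi+O_\delta(\log n))$, where
$$\Psi=u\ln\frac{4e^2v}{u^2}+p\ln p+q\ln q-w\ln w .$$
It suffices to bound $\Psi$ by a negative constant. We consider three cases.

*Case $p=\frac12$.* Here $w+3u\le0.26$, and $\Psi$ equals
$$\Phi(w,u)=2u\ln\frac eu+\tfrac12\ln\tfrac12+(\tfrac12+w)\ln(\tfrac12+w)-w\ln w .$$
This function is concave. The point $(0.0875,\,0.0575)$ lies on the line $w+3u=0.26$, and there
$$\Phi<-0.0024,\qquad \frac{\partial\Phi}{\partial w}=1.90423\ldots,\qquad \frac{\partial\Phi}{\partial u}=3\cdot1.90398\ldots$$
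The tangent plane at this point shows that, whenever $w,u\ge0$ and $w+3u\le0.26$,
$$\Phi(w,u)<-0.0024+0.0003\cdot0.26<-0.002 .$$

*Case $p>\frac12$.* Here $v=\frac14$. Both $p$ and $q$ lie in $[\frac12,\frac12+w]$, and their sum is $1+w$. Convexity of $t\ln t$ gives $\Psi\le\Phi(w,u)<-0.002$.

*Case $p<\frac12$.* Write $w=w'p$ and $u=u'p$. Then $w'+3u'\le0.52$ and $q=1-(1-w')p$. For fixed $w'$ and $u'$,
$$\frac\Psi p=(1-w'-u')\ln p+u'\ln(1-p)+\frac{q\ln q}{p}+\text{const}.$$
The sum of the first two terms increases on $(0,\frac12]$, because $1-w'-u'>u'$. The third term increases because $q\ln q$ is a convex function of $p$ that vanishes at $p=0$. Hence $\Psi\le2p\,\Phi(w'/2,u'/2)<-0.004\,\delta$. $\blacksquare$

**The instance.** Fix a large integer $s$, and let $\delta=1/s$, $K=5s^2$ and $\gamma=1/1.104$. Take $n\ge s$ large, with the two orders of Lemma 4.1. The graph has the following parts.

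1. There are $n$ *terminals*, identified with $[n]$. Each has $K$ leaves attached by edges of cost 0.
2. *Side 1* has a path of $n$ *spine vertices*, one for each terminal, in the first order. Each spine vertex is joined to its terminal by a *leg*. Spine edges cost $\gamma$ and legs cost $4\gamma$.
3. *Side 2* is built in the same way from the second order, with costs 1 and 4. Its edges are then subdivided into pieces of cost $1/s$.
4. The root $r$ is joined at cost 9 to every other vertex except the leaves.

Let $T_i$ be the tree formed by side $i$, all terminals and leaves, and one root edge. Then $c(T_1)\le5\gamma n+9$ and $c(T_2)\le5n+9$. We take
$$k=\Big\lfloor\frac{|V(T_1)|+|V(T_2)|}2\Big\rfloor\ \ge\ n(K+1)+2.5\,sn-s+1 .$$
A $k$-tree must use at least about half of side 2. The next lemma shows that it then costs almost as much as $T_2$.

LEMMA 4.2. *Every rooted $k$-tree misses at most $\delta n$ terminals and costs at least $(5-11\delta)n$.*

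Proof. Let the tree $T$ miss $\mu$ terminals and use $\nu$ root edges. Besides terminals and leaves the graph has at most $5sn$ vertices. Hence $\mu K\le5sn$, that is, $\mu\le\delta n$.

Let the edges of $T$ cost $5\gamma an$ on side 1 and $5bn$ on side 2. Root $T$ at $r$. Each non-terminal vertex of side 2 in $T$ has a piece or a root edge as its parent edge. So $k\le1+n(K+1)+n+5bsn+\nu$, which gives
$$b+\zeta\ge\tfrac12,\qquad\text{where }\ 5\zeta=2\delta+\nu/n . \tag{4.1}$$

Let $A$ and $B$ be the sets of terminals whose spine vertex on side 1, respectively side 2, lies in $T$. Form a forest on these spine vertices and all $n$ terminals, using the legs and spine edges that lie entirely in $T$. It has at most $\mu+\nu$ components, and so at least $n+|A|+|B|-\mu-\nu$ edges. If $A$ and $B$ have $j$ runs in total, then at most $|A|+|B|-j$ of these edges are spine edges.

Let $5b_0n\le5bn$ be the cost of the forest on side 2. Counting 4 for a leg and 1 for a spine edge, we obtain
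$$5(a+b_0)n\ \ge\ 4n+|A|+|B|+3j-4(\mu+\nu).$$

A terminal outside $A\cup B$ is isolated in the forest, so there are at most $\mu+\nu$ of them. Add them to $A$. This increases each of $|A|$ and $j$ by at most $\mu+\nu$. In the notation of Lemma 4.1, the new sets satisfy
$$5(a+b_0)\ \ge\ 5+w+3u-8(\mu+\nu)/n .$$
We also have $a\le p$ and $b_0\le q$, since each spine vertex accounts for at most one leg and one spine edge. Lemma 4.1 now gives
$$a+b_0\ \ge\ 1+0.104\min(a,b_0,\tfrac12)-\xi,\qquad\text{where }\ 5\xi=9\delta+8\nu/n .$$

This inequality stays true when $b_0$ is increased to $b'=b+\zeta$, and $b'\ge\frac12$ by (4.1). Note that $1-\gamma=0.104\gamma$. If $a\le\frac12$, then
$$\gamma a+b'\ge a+b'-0.104\,a\ge1-\xi .$$
If $a>\frac12$, then
$$\gamma a+b'=\gamma(a+b')+(1-\gamma)b'\ge1.052\,\gamma+0.052\,\gamma-\xi=1-\xi .$$
In both cases
$$c(T)=5n(\gamma a+b)+9\nu\ \ge\ 5n(1-\xi-\zeta)+9\nu=(5-11\delta)n. \qquad\blacksquare$$

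THEOREM 4.1. *There are a constant $\eta>0$ and rooted instances with arbitrarily large $k$ that have the following property. For every optimum tree and every guess with $|W|+|F|\le\eta k$, the value $OPT$ is more than $1.049$ times the Lagrangian bound.*

Proof. We first show that nothing is discarded. A path of length less than 9 uses no root edge. Without the root, the leaves and the subdivisions, the graph has maximum degree 3 and all its edges cost more than $0.9$. So any vertex is at distance less than 9 from only $O(1)$ terminals.

We have $k=O(s^2n)$, and the optimum contains at least $(1-\delta)n$ terminals. If $\eta$ is small enough in terms of $s$, then $|W|+|F|\le\delta n$ and some terminal of the optimum is at distance at least 9 from $Z$. The radius is then at least 9. Every vertex is within distance 9 of $r$, so all vertices remain.

For $i=1,2$, add to $T_i$ the guessed vertices and edges, together with at most one root edge for each to keep the graph connected. Let $T'_i$ be a spanning tree of the result that contains $F$. Compared with $T_i$, it costs at most $18\delta n$ more and has at most $2\delta n$ additional vertices. In particular,
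$$|V(T'_1)|<k\le\tfrac12\big(|V(T'_1)|+|V(T'_2)|\big).$$
So some mixture of $T'_1$ and $T'_2$, with weight at most $\frac12$ on $T'_2$, has $k$ vertices in expectation. The Lagrangian bound is therefore at most $2.5(1+\gamma)n+18\delta n+9$.

By Lemma 4.2, the ratio of $OPT$ to this bound is at least
$$\frac{5-11\delta}{2.5(1+\gamma)+18\delta+9/n}.$$
For large $s$ and $n$ this is arbitrarily close to $2/(1+\gamma)=2.208/2.104>1.0494$. $\blacksquare$

## 5 Conclusions

Both results rest on one observation. A path with terminals attached serves them cheaply in long stretches, but each new stretch costs an extra connection. When the paths run in random order, there are too few ways of choosing long stretches for them to fit together.

We do not know how to derandomize Lemma 2.2. Doing so would give Theorem 3.1 under $\mathbf P\neq\mathbf{NP}$. Neither of our constants is claimed to be tight, and both are far from the known approximation factors. Our examples also say nothing new about the $k$-TSP problem.

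Theorem 4.1 shows that guessing alone cannot turn an arbitrary mixture of two trees into a $k$-tree of nearly the same cost. A lossless conversion, such as the one in [1], has to use more about the trees than their sizes and costs.
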